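\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Polygons which need wide hinge functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many neurons a one-layer ReLU network needs in order to be positive exactly on a given polygon. We show that no function of the number of edges bounds this number. There are simple polygons with a bounded number of edges and integer coordinates at most $M$ which can be classified in this way, but only with $\Omega(\log M)$ neurons. Conversely, $O_n(\log^3 M)$ neurons suffice for every $n$-gon in general position with such coordinates.
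\end{abstract}

\section{Introduction}

A \textit{hinge function} on $\R^d$ is a function of the form
\[ h=L_0+\sum_{i=1}^N \pm|L_i|, \]
where the $L_i$ are affine. These are the functions computed by ReLU networks with one hidden layer and a skip connection. We call the number $N$ of hidden neurons the \textit{width}. Used as a classifier, the network accepts its \textit{positivity set} $\{h>0\}$. The width of a positivity set is the least width of a hinge function which produces it. The weights may be arbitrary real numbers.

Schicho, Tewari and Warren \cite{STW} asked which sets are positivity sets. They settled the question for cones in the plane, found a local obstruction in every dimension, and gave a hinge function of width five for the triangle. Their construction for cones is economical: if a planar cone with $n$ boundary rays is a positivity set at all, then it has width $O(n)$, however close together the rays are. We investigate whether any bound of this kind extends from cones to polygons. Is the width of a polygon, when finite, bounded in terms of its number of edges?

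Earlier work suggests that it should be. The width needed to compute a given hinge \textit{function} is essentially the number of hyperplanes along which it bends \cite{DK}. Zanotti \cite{Za} shows that two hidden layers with $O(p)$ neurons compute any continuous piecewise affine function on $\R^2$ with $p$ pieces, so two layers classify any $n$-gon with $O(n)$ neurons. The depth separations in \cite{AG,Sa,Te} use targets whose number of pieces or whose dimension grows. The closest obstruction that we know of is the `critical cycle' of Brightwell, Kenyon and Paugam-Moisy \cite{BKP}, a non-local configuration which one layer of threshold neurons cannot classify at any width.

We show that the answer is nevertheless no. With the number of edges bounded, the width can grow in proportion to the number of digits of the vertices, while a second hidden layer reduces it to a constant. We also prove an upper bound which is cubic in the number of digits.

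\section{Preliminaries}

\subsection{Statement of main results}

A \textit{polygon} is the interior of a simple closed polygonal curve in $\R^2$. It is in \textit{general position} if the lines spanned by any two edges meet in exactly one point, and no three of these lines are concurrent. Our main result is the following.

\begin{theorem}\label{thm:lower}
There are absolute constants $n_0$ and $c>0$ with the following property. For every sufficiently large $M$ there is a polygon in general position, with at most $n_0$ edges and with vertices in $\{0,\dots,M\}^2$, which is a positivity set of width at least $c\log M$.
\end{theorem}

The proof only uses the sign of $h$ on thirty disjoint closed quadrilaterals, so the bound is not caused by having to vanish exactly on the edges. Our second result limits how far it can be improved.

\begin{theorem}\label{thm:upper}
Let $n\ge4$ and $M\ge2$. Every polygon in general position with $n$ edges and with vertices in $\{0,\dots,M\}^2$ is a positivity set of width at most $C_n(\log M)^3$, where $C_n$ depends only on $n$.
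\end{theorem}

Thus, for fixed $n\ge n_0$, the largest width of such a polygon with at most $n$ edges is $(\log M)^{\Theta(1)}$. We do not determine the exponent, which lies between $1$ and $3$.

\subsection{Alternating sums}

Given numbers, vectors or functions $m_i$, we write $m_S=\sum_{i\in S}m_i$. We also write $t_+=\max(t,0)$. The next lemma is a form of the classical cube construction in discrete tomography; see \cite{MPS}.

\begin{lemma}\label{lem:cube}
Let $\psi(t)$ be $|t|$ or $t_+$, let $t,m_1,\dots,m_k\in\R$, and put
\[ \Sigma=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\psi(t-m_S). \]
Then $|\Sigma|\le 2^{k-1}\min_i|m_i|$. If $k\ge2$ and $|t|\ge\sum_i|m_i|$, then $\Sigma=0$.
\end{lemma}

\begin{proof}
For the first claim, pair $S$ with $S\cup\{i\}$ and use that $\psi$ is $1$-Lipschitz. In the second case $\psi$ is linear on an interval containing every $t-m_S$, and differences of order at least two annihilate linear functions.
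\end{proof}

\section{The example}

Fix an integer $T\ge2$. The \textit{board} $B$ is the union of the ten rectangles
\[ [2k+1,\,2k+2]\times\pm[1/T,\,T/2],\qquad k=0,\dots,4. \]
A rectangle is \textit{black} if $(-1)^ky>0$ on it, and \textit{white} otherwise. The projective map
\[ \pi(x,y)=\Big(\frac{y}{Tx},\frac1x\Big) \]
is a bijection of order three on the complement of the coordinate axes. We use it to make two more copies of the board, keeping the colours.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
Location of $B$ & Location of $\pi(B)$ & Location of $\pi^2(B)$\\ \hline
$1\le x\le10$ & $1/10\le y\le1$ & $T\le y/x\le10T$\\
$1/T\le|y|\le T/2$ & $1/T^2\le|x|/y\le1/2$ & $2/T\le|x|\le T$\\ \hline
\end{tabular}
\end{center}

Since $|x|\le1/2$ on $\pi(B)$, this copy is disjoint from $B$. Applying $\pi$ shows that all three copies are disjoint. We obtain thirty disjoint convex quadrilaterals, fifteen of each colour.

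\begin{prop}\label{prop:boards}
There is an absolute constant $c>0$ such that any hinge function which is positive on the black quadrilaterals and non-positive on the white ones has width at least $c\log T$.
\end{prop}

We prove this in Section \ref{sec:lower}, and Theorem \ref{thm:upper} in Section \ref{sec:upper}. Assuming both, it remains to join the black quadrilaterals into one polygon.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After scaling by $5040T^2$, the quadrilaterals have integer vertices of size $O(T^4)$. Place them in the interior of a lattice triangle of size $O(T^4)$. Triangulate it without new vertices, so that each quadrilateral is a union of triangles.

The triangles outside the quadrilaterals have a connected dual graph. Draw a spanning tree of this graph through barycentres of triangles and midpoints of edges. Attach each black quadrilateral to the tree by one segment, running from the midpoint of a side to the adjacent barycentre. The tree, these segments and the black quadrilaterals form a collapsible subcomplex of the barycentric subdivision, which misses the white quadrilaterals. After two more barycentric subdivisions, its simplicial neighbourhood is a regular neighbourhood, and hence a disc \cite[Chapter 3]{RS}. The interior of this disc is a polygon which contains the black quadrilaterals, and whose closure misses the white ones. It has $O(1)$ vertices, all in $6^{-3}\mathbb Z^2$.

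Any two disjoint edges in this picture are at distance $\Omega(T^{-4})$. For large $T$ we may therefore scale by $6^3T^5$ and move each vertex of the polygon by a bounded integer vector without losing these properties. Failure of general position is the vanishing of a non-zero polynomial of bounded degree in the vertices. Such a polynomial cannot vanish on a grid whose side exceeds its degree, so some move achieves general position.

After a translation, the coordinates are non-negative integers of size $O(T^9)$. The polygon is a positivity set by Theorem \ref{thm:upper}, and has width at least $c\log T$ by Proposition \ref{prop:boards}. Take $T=\lfloor M^{1/10}\rfloor$.
\end{proof}

We remark that the linear bound for planar cones has no analogue for cones in $\R^3$. Indeed, if $h$ has positivity set a polygon $P$, then homogenising $h$ with a variable $z$ and subtracting a large multiple of $(-z)_+$ produces the cone over $P\times\{1\}$. This cone has as many facets as $P$ has edges, and its width is at least that of $P$.

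\section{A lower bound for the three boards}\label{sec:lower}

The plan is to show that a narrow hinge function must grow from the middle of each board towards its ends. The terms responsible for this growth cross another board near its middle, and make the function large there. Going once round the three boards gives a contradiction.

Let $h$ be as in Proposition \ref{prop:boards}, of width $N$. Clearly $N\ge1$. We use coordinates $(u,v,w)$ on $\R^3$, and call a function $G$ \textit{admissible} if it has the following two properties. Firstly,
\begin{equation}\label{eq:G}
G=\sgn(\zeta)L_0+\sum_{i=1}^N\pm|L_i|,
\end{equation}
where $\zeta$ is one of $u,v,w$ and the $L_i$ are linear forms, non-zero for $i\ge1$. Secondly, $G(x,y,1)$ is positive on the black rectangles of $B$ and non-positive on the white ones. Put
\[ G_0(u,v,w)=|w|\,h(u/w,v/w),\qquad \Theta(u,v,w)=(v/T,w,u),\qquad G_j=G_0\circ\Theta^j. \]
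On $B$, the value $G_j(x,y,1)$ is a positive multiple of $h(\pi^j(x,y))$. Hence every $G_j$ is admissible. Since $\Theta^3$ is multiplication by $1/T$, we have
\begin{equation}\label{eq:cycle}
G_3=G_0/T.
\end{equation}
Let $K=e^{C_0N}$, where the absolute constant $C_0$ is large enough for Lemma \ref{lem:offset} below, and for $K\ge2^{N+6}$. We will prove that $T\le K^{50}$, so we may assume that $T\ge K^5$.

\subsection{Flat terms, clear terms, and good heights}

For $\theta\in[1,3/2]$ define
\[ \varphi=\sum_{k=0}^4(-1)^k\binom4k\mathbf 1_{[\theta+2k,\ \theta+2k+1/2]}, \]
and let $E\subseteq[1,10]$ be the set of the ten endpoints of these intervals. As a fourth difference, $\varphi$ is orthogonal to all polynomials of degree at most three.

Let $\rho>0$. A non-zero linear form $au+bv+cw$ is called
\begin{itemize}
\item \textit{flat} at $\rho$ if $|ax+c|\le\rho|b|$ for all $x\in[1,10]$;
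\item \textit{clear} at $\rho$ if $|ax+c|>4\rho|b|$ for all $x\in E$.
\end{itemize}
The zero line of a flat form crosses $[1,10]\times[-\rho,\rho]$ from left to right. That of a clear form avoids the ten segments $E\times[-4\rho,4\rho]$. We say that $\rho$ is \textit{good} for $G$ if each of $L_1,\dots,L_N$ is flat or clear at $\rho$.

\begin{lemma}\label{lem:offset}
For each admissible $G$ we can choose $\theta$ so that the following hold.
\begin{enumerate}
\item[(i)] The heights which are not good have measure less than $\log K$ with respect to $d\rho/\rho$. In particular, every interval $[\rho,K\rho]$ contains a good height.
\item[(ii)] If $au+bv+cw$ is one of $L_1,\dots,L_N$ and $|x-\theta|\le1/K$, then $|ax+c|\ge|a\theta+c|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a form with $a\ne0$, put $x_0=-c/a$ and
\[ e=\sum_{x\in E}\log\Big(1+\frac9{|x-x_0|}\Big). \]
If $a=0$, put $e=0$. The mean of $e$ over $\theta\in[1,3/2]$ is bounded by an absolute constant $C_1$, since the logarithmic singularity is integrable. Choose $\theta$ so that the sum of $e$ over the $N$ forms is at most $C_1N$.

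A form with $b=0$ is then always clear, and a form with $a=c=0$ is always flat. Any other form is flat or clear unless
\[ \frac{\min_{x\in E}|ax+c|}{4|b|}\le\rho<\frac{\max_{1\le x\le10}|ax+c|}{|b|}. \]
This interval has measure at most $e+\log4$, which gives (i) for large $C_0$. For $a\ne0$ we also have $|\theta-x_0|\ge9\exp(-C_1N)\ge2/K$, which gives (ii).
\end{proof}

\subsection{Growth along one board}

Fix such a $\theta$ for each admissible $G$, and define
\[ I_G(\rho)=\int_{-\rho}^{\rho}\int_\R y\,\varphi(x)\,G(x,y,1)\,dx\,dy. \]
By the choice of colours, the integrand is non-negative for $1/T\le|y|\le T/2$. The treatment of flat terms below is an instance of the moment conditions for the Radon transform \cite{He}.

\begin{lemma}\label{lem:growth}
If $K/T\le r\le\rho\le T/2$, then $0<I_G(r)\le(Kr/\rho)^3I_G(\rho)$.
\end{lemma}

\begin{proof}
Put $F(y)=\int\varphi(x)G(x,y,1)\,dx$. We claim that $\rho I_G'(\rho)=3I_G(\rho)$ at every good height $\rho$, that is,
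\begin{equation}\label{eq:ode}
\rho^2\big(F(\rho)-F(-\rho)\big)=3\int_{-\rho}^\rho yF(y)\,dy.
\end{equation}
Both sides are linear in $G$, so we check each term of \eqref{eq:G}.
\begin{description}
\item[The first term.] For fixed $y$ this term is affine in $x\in[1,10]$, so it contributes nothing to $F$. In particular, $F$ is continuous.
\item[A flat term.] This is a multiple of $|y-m(x)|$, where $m$ is affine and $|m|\le\rho$ on $[1,10]$. For $y=\pm\rho$ it is affine in $x$. Moreover,
\[ \int_{-\rho}^\rho y\,|y-m(x)|\,dy=\tfrac13m(x)^3-\rho^2m(x) \]
has degree at most three in $x$. The term thus contributes zero to both sides.
\item[A clear term.] Write $L=ax+by+c$. If $a\ne0$, then $L|L|/(2a)$ is a primitive of $|L|$ in $x$, and $L$ has constant sign on each of the segments $E\times[-\rho,\rho]$. The contribution to $F$ is therefore a polynomial of degree at most two on $[-\rho,\rho]$, and all such polynomials satisfy \eqref{eq:ode}. If $a=0$ the contribution is zero.
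\end{description}
This proves the claim. The sign conditions give $I_G'>0$ on $[1/T,T/2]$. There is a good height in $[1/T,K/T]$, so the claim shows that $I_G>0$ on $[K/T,T/2]$. On this interval the derivative of $\log I_G$ with respect to $\log\rho$ is positive, and it equals $3$ at good heights. Integrating and using Lemma \ref{lem:offset}(i) gives the result.
\end{proof}

\subsection{Passing from one board to the next}

For each admissible $G$, fix a good height $\rho_G\in[T/(2K),T/2]$, and put $A(G)=I_G(\rho_G)>0$. The next proof uses the standard fact that a product of difference operators annihilates a sum of ridge functions; see \cite{Pi}.

\begin{lemma}\label{lem:transfer}
If $G$ and $G^*=G\circ\Theta$ are admissible, then $A(G^*)\le K^{33}\,T^{-1}A(G)$.
\end{lemma}

\begin{proof}
Write $\theta,\varphi$ for the data of $G$, and $\varphi^*,E^*,\rho^*$ for those of $G^*$. Choose a height $r\in[50K,50K^2]$ which is good for $G$.

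\medskip\noindent\textbf{Step 1: the terms which matter.}
Let $L=au+bv+cw$ be one of $L_1,\dots,L_N$. The corresponding term of $G^*(x,y,1)$ is $\pm|cx+(a/T)y+b|$. Suppose that its contribution to $A(G^*)$ is non-zero. Then it is not flat at $\rho^*$, so it is clear. Moreover, $cx+b$ takes both signs on $E^*$, since otherwise the term would be affine on the convex hull of $E^*\times[-\rho^*,\rho^*]$ and would contribute zero. Hence $b=-cx_0$ for some $x_0\in[1,10]$. It follows that
\[ |c|\le|b|\qquad\text{and}\qquad 4\rho^*|a|/T<9|c|. \]
Thus $|a|\le\frac92K|b|$, and so $|ax+c|\le50K|b|$ on $[1,10]$. In other words, $L$ is flat at $r$.

Let $\mathcal C$ be the cone of positive multiples of $[\theta,\theta+1/K]\times[-2r,2r]\times\{1\}$. A form $L_i$ which is not flat at $r$ is clear at $r$, and by Lemma \ref{lem:offset}(ii) it has no zero in $\mathcal C$. In \eqref{eq:G}, replace each such $|L_i|$ by the linear form which agrees with it on $\mathcal C$. If $\zeta\ne v$, also replace $\sgn(\zeta)$ by $1$. The resulting function $\widetilde G$ equals $G$ on $\mathcal C$. The altered terms contribute zero to $A(G^*)$ both before and after the change, so
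\begin{equation}\label{eq:box}
A(G^*)=\int_{-\rho^*}^{\rho^*}\int_\R y\,\varphi^*(x)\,\widetilde G(y/T,1,x)\,dx\,dy\le3T^2\int_Q|\widetilde G|,
\end{equation}
where $Q=[-1,1]\times[1,2]\times[1,20]$. Here we used $|y\varphi^*|\le3T$, the substitution $u=y/T$, and the positive homogeneity of $\widetilde G$.

\medskip\noindent\textbf{Step 2: moving $Q$ into the cone.}
Put $x_1=\theta+1/(2K)$. Each $L_i$ which is flat at $r$ vanishes at a point $p_i=(x_1,y_i,1)$ with $|y_i|\le r$. Append two copies of $(x_1,0,1)$ to this list of vectors, which then has length at most $N+2$. The term $|L_i|$ is constant in direction $p_i$. Linear forms and $\sgn(v)L_0$ are affine in direction $(x_1,0,1)$. Therefore
\begin{equation}\label{eq:diff}
\sum_S(-1)^{|S|}\,\widetilde G(X+\lambda p_S)=0\qquad(X\in\R^3,\ \lambda\in\R),
\end{equation}
where $S$ runs over all sets of indices of the list.

Let $X\in Q$, $\lambda\in[100K,200K]$ and $S\ne\emptyset$, and write $X+\lambda p_S=(u,v,w)$. Then
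\[ 100K\le w\le K^3,\qquad |u-x_1w|\le41,\qquad |v|\le2rw, \]
so this point lies in $\mathcal C$.

We must also keep it away from the gap in the middle of the board. Fix $X$ and $S$. The second coordinate of $X$ is at least $1$. So if $|v|<1/K$ for some $\lambda\le200K$, then $|y_S|\ge1/(400K)$, and the $\lambda$ with $|v|<1/K$ form an interval of length at most $800$. There are at most $2^{N+2}\le K/16$ sets $S$. Hence, for at least half of all $\lambda\in[100K,200K]$, every point $X+\lambda p_S$ with $S\ne\emptyset$ lies in
\[ \mathcal D=\{(u,v,w)\in\mathcal C:\ w\le K^3,\ |v|\ge1/K\}. \]
Averaging \eqref{eq:diff} over these $\lambda$ gives
\[ |\widetilde G(X)|\le\frac1{50K}\int_{100K}^{200K}\sum_{S\ne\emptyset}(\mathbf 1_{\mathcal D}|G|)(X+\lambda p_S)\,d\lambda. \]
Integrating over $X\in Q$, we obtain $\int_Q|\widetilde G|\le\frac K8\int_{\mathcal D}|G|$.

\medskip\noindent\textbf{Step 3: using the growth.}
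Write the points of $\mathcal D$ as $w\cdot(x,y,1)$. Then $K^{-4}\le|y|\le2r$ and $\varphi(x)=1$, so
\[ \int_{\mathcal D}|G|\le\int_0^{K^3}w^3\,dw\cd K^4\big(I_G(2r)-I_G(K^{-4})\big)\le K^{16}I_G(2r). \]
The last step uses Lemma \ref{lem:growth} and $K^{-4}\ge K/T$. Since $2r\le\rho_G$, the same lemma gives
\[ I_G(2r)\le(200K^4/T)^3A(G)\le K^{16}T^{-3}A(G). \]
Combining these estimates with \eqref{eq:box} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boards}]
By \eqref{eq:cycle}, we may use the same $\theta$ and the same good height for $G_3$ as for $G_0$. Applying Lemma \ref{lem:transfer} three times gives
\[ T^{-1}A(G_0)=A(G_3)\le K^{99}T^{-3}A(G_0). \]
As $A(G_0)>0$, we conclude that $T\le K^{50}$, that is, $N\ge(\log T)/(50C_0)$.
\end{proof}

\section{The upper bound}\label{sec:upper}

We now prove Theorem \ref{thm:upper}. Let $P$ be the polygon. Throughout this section, implied constants depend only on $n$.

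The edges of $P$ lie on lines $\ell_1=0,\dots,\ell_n=0$, where the $\ell_i$ are affine functions with integer coefficients of size $O(M^2)$. A \textit{node} is a point on two of these lines. The nodes are rational points of height $M^{O(1)}$, so non-zero angles and distances among the lines and nodes are at least $M^{-O(1)}$. Let $\Omega=[-M_1,M_1]^2$, with $M_1=M^{O(1)}$, contain all nodes in its interior.

Let $Y$ be the union of the $2n$ closed rays which extend the edges; it contains every node. Let $d(z)$ be the distance from $z$ to $\partial P$. Let $\sigma$ be $1$ on $P$, $0$ on $\partial P$, and $-1$ elsewhere. We build one hinge function which has sign $\sigma$ close to $Y$, and another which has sign $\sigma$ away from $Y$.

\subsection{Constructing the function along the rays}

\begin{lemma}\label{lem:rays}
There are a hinge function $g$ of width $O(\log M)$ and a number $r=M^{-O(1)}$ such that $|g|\le d/r$ everywhere, and $\sigma g\ge rd$ at all points of $\Omega$ within distance $r$ of $Y$.
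\end{lemma}

\begin{proof}
We build $g$ from summands which vanish on $\partial P$ and have Lipschitz constant $M^{O(1)}$. This gives the first inequality. In this proof, `near $p$' means on a disc of radius $M^{-O(1)}$ about $p$. We call $g$ \textit{correct} at $p$ if $\sigma g\ge M^{-O(1)}d$ near $p$. We must make $g$ correct at every $p\in Y$ within distance $1$ of $\Omega$. By the Lipschitz bound, a sufficient condition for this is $\sigma(p)g(p)\ge M^{-O(1)}$. There will be $O(n^2)$ rounds, so all exponents remain bounded.

Given a set $J$ of indices and multiples $m_i$ of $\ell_i$ for $i\in J$, write
\[ [L]=\sum_{S\subseteq J}(-1)^{|S|}(L-m_S)_+ \]
for any affine $L$. By Lemma \ref{lem:cube}, this hinge function vanishes on the lines indexed by $J$.

\medskip\noindent\textbf{Vertices, and nodes outside $\partial P$.}
Let $q$ be such a node. Take non-zero bounded integer multiples $u,v$ of the two $\ell_i$ vanishing at $q$, such that $u+v$ and $u-v$ vanish at no other node. Let $J$ index the other $n-2\ge2$ lines. Put $m_i=\pm\gamma\ell_i$, where $m_i(q)>0$ and $\gamma=M^{-O(1)}$ is sufficiently small.

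If $q\notin\partial P$, put $g_q=\sigma(q)[u+v+\gamma^2]$, so that $g_q(q)=\sigma(q)\gamma^2$. By the second part of Lemma \ref{lem:cube}, $g_q$ vanishes on the two edges not indexed by $J$.

If $q$ is a vertex, choose the signs of $u,v$ so that its edges lie in $\{v=0,u\ge0\}$ and $\{u=0,v\ge0\}$. Put
\[ g_q=\pm\big([u+v]-[u-v]-[v-u]-[-u-v]\big). \]
Near $q$ this equals $\pm2\min(u,v)$, which is correct at $q$ for one choice of sign. On the edge with $v=0$ the first two brackets cancel. The last two vanish there, because each $-u-m_S$ is non-positive at $q$ and decreases along the edge. The other edge is symmetric.

In both cases $g_q$ vanishes near all other nodes, again by Lemma \ref{lem:cube}. So $g=\sum_qg_q$ is correct at all vertices and at all nodes outside $\partial P$.

\medskip\noindent\textbf{The segments between nodes.}
The nodes cut each ray into pieces, which we treat in order, starting from the vertex. Let $[q,q']$ be the next piece, so that $g$ is already correct at $q$. Let $t$ be arclength along its line, increasing along the ray, and extend $t$ to the plane by orthogonal projection. Let $J$ index the other $n-1$ lines. Choose $m_i$ to be positive inside $[q,q']$ and to have slope $\pm1/(2n)$ along the line. Put $\mu=\min_{i\in J}|m_i|$. On the line, $2n\mu$ is the distance to the nearest of its nodes.

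For $t(q)<\tau<t(q')$, let $g_\tau=[t-\tau]$. By Lemma \ref{lem:cube}, $|g_\tau|\le2^n\mu$ everywhere. Along the line, each $t-\tau-m_S$ has slope in $[1/2,3/2]$. For $S\ne\emptyset$ its value at $\tau$ is at most $-\mu(\tau)$. Hence, on the line,
\begin{equation}\label{eq:step}
g_\tau=(t-\tau)_+\qquad\text{for }t\le\tau+\tfrac23\mu(\tau).
\end{equation}
So $g_\tau$ vanishes on $\partial P$, at all nodes, and on all pieces treated so far.

Choose $\tau_1<\tau_2<\cdots$ with $\mu(\tau_a)/8\le\tau_{a+1}-\tau_a\le\mu(\tau_a)/4$. Start with $\tau_1-t(q)=M^{-O(1)}$ so small that $g$ is correct from $q$ up to $\tau_2$. Each $\tau_a$ is free to move in an interval of length $M^{-O(1)}$, so we can arrange that none of the functions $t-\tau_a-m_S$ has a zero near a node. Then $g_{\tau_a}$ is affine near every node. It is therefore zero near each node on $\partial P$ which has already been treated, since it vanishes in two independent directions there.

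The distance to the nearest node changes geometrically along the sequence. So after $k=O(\log M)$ steps, $t(q')-\tau_k=M^{-O(1)}$ is much smaller than the distance between any two nodes. Let $j\in J$ index the line through $q'$. Then only $S=\emptyset$ and $S=\{j\}$ contribute to $g_{\tau_k}$ between $\tau_k$ and $q'$, and near $q'$. Thus $g_{\tau_k}=\min(t-\tau_k,\mu)$ between $\tau_k$ and $q'$, and $g_{\tau_k}=m_j$ near $q'$.

Put $\hat g=\sum_{a=1}^kC^ag_{\tau_a}$ for a large constant $C$. For $a<k$, equation \eqref{eq:step} shows that on $[\tau_{a+1},\tau_{a+2}]$ we have $g_{\tau_a}\ge\mu/16$, while the later summands are non-negative. Similarly, $g_{\tau_k}\ge\mu/16$ from $\tau_{k+1}$ to $q'$. In each case the bound $|g_\tau|\le2^n\mu$ shows that the earlier summands are outweighed. We conclude that $\hat g\ge0$ on $[q,q']$, that $\hat g\ge\mu$ from $\tau_2$ to $q'$, and that $\sgn(m_j)\hat g\ge|m_j|$ near $q'$.

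Now add $\pm M^{O(1)}\hat g$ to $g$, with a sufficiently large factor whose sign is that of $\sigma$ inside $[q,q']$. Correctness is kept wherever it had been achieved, by the vanishing properties above. If $q'\in\partial P$, then $q'$ is interior to an edge and the old function was bounded by $M^{O(1)}|m_j|$ near $q'$, so the new one is correct at $q'$. If $q'\notin\partial P$, the function was correct there already. Hence $g$ is now correct on all of $[q,q']$.

The last, unbounded piece of each ray is treated in the same way, stopping after $O(\log M)$ steps once we are well beyond $\Omega$. Each round adds $O(\log M)$ terms.
\end{proof}

\subsection{Constructing the function away from the rays}

We follow the method of Barron \cite{Ba} and Breiman \cite{Br}, in which the Fourier transform expresses a target as an average of simple networks, and the average is then sampled. Our simple networks are alternating sums, so that sampling preserves exact vanishing on the lines. For $a,\xi\in\R^{n+1}$, with coordinates indexed from $0$, put
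\[ \Gamma_a(\xi)=\sum_{S\subseteq\{0,\dots,n\}}(-1)^{|S|}\,|(a-\mathbf 1_S)\cdot\xi|. \]

\begin{lemma}\label{lem:fourier}
Let $\beta$ be a smooth function on $\R^n$ which is supported in $[-3,3]^n$ and vanishes on the coordinate hyperplanes. Then there is a real Schwartz function $\nu$ such that
\[ \beta(\xi_1,\dots,\xi_n)=\int_{\R^{n+1}}\nu(a)\,\Gamma_a(1,\xi_1,\dots,\xi_n)\,da. \]
\end{lemma}

\begin{proof}
Take an even smooth function $\chi$, supported where $1/2\le|t|\le1$, with $\int_0^\infty\chi(t)t^{-2}dt=1$. The function $\Phi(\xi)=\chi(\xi_0)\beta(\xi_1/\xi_0,\dots,\xi_n/\xi_0)$ is smooth and even. It is supported in $[-3,3]^{n+1}$ and vanishes on the coordinate hyperplanes. Hence $\Phi/\prod_j(1-e^{-i\xi_j})$ is smooth with compact support. Apply Fourier inversion to this quotient, multiply out, and take the real even part. Since $\sum_S(-1)^{|S|}=0$, we obtain
\[ \Phi(\xi)=\frac2\pi\int\nu(a)\sum_S(-1)^{|S|}\big(1-\cos((a-\mathbf 1_S)\cdot\xi)\big)\,da \]
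for a real Schwartz function $\nu$. Now take $\xi_0=1$, replace $\xi$ by $t\xi$, and integrate against $t^{-2}dt$, using $\int_0^\infty(1-\cos st)\,t^{-2}dt=\pi|s|/2$.
\end{proof}

For the sampling we use the following known result. Consider a probability space and a family of semialgebraic sets which cuts out $O(k^3)$ subsets from any $k$ points. For each $0<\eta<1$ there is a list of $O(\eta^{-3/2})$ points whose proportion in each set of the family is within $\eta$ of the probability of that set. This follows from Matou\v sek's discrepancy bound \cite{Ma} by the halving argument of \cite{MWW}, after passing to a finite space by \cite{VC}.

Fix $r_0=M^{-O(1)}\le1$ so that, whenever $q$ is the node on lines $i,j$ and $k\ne i,j$,
\begin{equation}\label{eq:r0}
|\ell_k(z)-\ell_k(q)|\le|\ell_k(q)|\,\max(|\ell_i(z)|,|\ell_j(z)|)/r_0\qquad(z\in\R^2).
\end{equation}
Let $\lambda_1(z)\le\lambda_2(z)$ be the two smallest of the numbers $|\ell_i(z)|$, and define the weight
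\[ \omega=\lambda_1\min(\lambda_2,r_0)^{1/2}. \]

\begin{lemma}\label{lem:cells}
For $0<\epsilon<1$ there is a hinge function $f$ of width $O(\log^3(M/\epsilon))$ which vanishes on all $n$ lines, such that $\sigma f\ge-\omega$ everywhere, and $\sigma f\ge\omega$ at all points of $\Omega$ at distance at least $\epsilon$ from $Y$.
\end{lemma}

\begin{proof}
Let $\Omega'$ be the set of these points. Choose $\delta=\epsilon M^{-O(1)}<\epsilon$ so that each point of $\Omega'$ is within distance $\delta$ of at most one of the lines. Say that two points have the same \textit{type} if each $\ell_i$ has the same position at both, relative to the numbers $0,\pm\delta,\pm2\delta,\pm4\delta,\dots$. Inside $\Omega$, the types are the faces of an arrangement of $O(\log(M/\epsilon))$ lines, so there are $O(\log^2(M/\epsilon))$ of them. Choose one point $p\in\Omega'$ of each type occurring in $\Omega'$.

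\medskip\noindent\textbf{Step 1: a sum of bumps.}
For each $p$, put
\[ s_i=\max(|\ell_i(p)|,\delta),\qquad \xi_0(z)=1,\qquad \xi_i(z)=\pm\ell_i(z)/s_i, \]
with signs such that $\xi_i(p)\ge0$. Define $\beta_p(z)=\pm\prod_{i=1}^nb_i(\xi_i(z))$ as follows. If $|\ell_i(p)|\ge\delta$, then $b_i$ is a fixed smooth non-negative function, supported in $[1/3,3]$ and equal to $1$ on $[1/2,2]$. Otherwise we call $i$ \textit{exceptional}, and $b_i(t)$ is $t$ times a fixed smooth non-negative function, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. At most one index is exceptional, since $|\ell_i|$ is at least the distance to line $i$.

We can choose the overall sign so that $\sigma\beta_p=|\beta_p|$. If no index is exceptional, this is because $\beta_p$ is supported in one cell of the arrangement of the $n$ lines. If $i$ is exceptional, then $\beta_p$ is supported in the convex set where $\xi_k>0$ for all $k\ne i$. This set meets line $i$ in an interval without nodes. The interval contains the foot of the perpendicular from $p$, which is not in $Y$. So it lies in an edge, and $\sigma$ changes sign across it, as does $\beta_p$.

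Let $s\le s'$ be the two smallest $s_i$. Put
\[ \omega_p=s\min(s',r_0)^{1/2},\qquad F=\sum_p\omega_p\beta_p. \]
If $z$ has the type of $p$, then $\omega_p|\beta_p(z)|\ge\omega(z)/4$. Thus $\sigma F\ge0$ everywhere, and $\sigma F\ge\omega/4$ on $\Omega'$.

\medskip\noindent\textbf{Step 2: bounding the alternating sums.}
Fix $p$. With $q$ running over the nodes, define
\[ D(z)=\min\Big(1,\ \min_q\frac{|\xi(z)-\xi(q)|}{|\xi(q)|}\Big),\qquad \kappa(a)=\min_{q,S}\frac{|(a-\mathbf 1_S)\cdot\xi(q)|}{|a-\mathbf 1_S|\,|\xi(q)|}\le1. \]
On the ball of radius $\kappa(a)|\xi(q)|$ about $\xi(q)$, the function $\Gamma_a$ is linear. It vanishes on two coordinate hyperplanes through the centre, so it is zero on the ball. Hence $\Gamma_a(\xi(z))=0$ if $D(z)<\kappa(a)$. Writing $m(z)=\min_i|\xi_i(z)|$, Lemma \ref{lem:cube} now gives
\begin{equation}\label{eq:atom}
\kappa(a)^{1/2}|\Gamma_a(\xi(z))|\le2^nm(z)D(z)^{1/2}.
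\end{equation}
We claim that, at every point $z$,
\begin{equation}\label{eq:two}
sm\le\lambda_1\qquad\text{and}\qquad s\min(s',r_0)\,mD\le3\lambda_1\min(\lambda_2,r_0).
\end{equation}
The first inequality is immediate, and it implies the second if $\lambda_2\ge r_0$. Otherwise, let $i,j$ be the indices attaining $\lambda_1,\lambda_2$, and let $q$ be their node. From \eqref{eq:r0} and $|\xi(q)|\ge1$ we get $D\le|\xi_i(z)|+|\xi_j(z)|+\lambda_2/r_0$. Therefore
\[ mD\le\frac{2\lambda_1\lambda_2}{s_is_j}+\frac{m\lambda_2}{r_0}. \]
Since $s_is_j\ge ss'$, the claim follows.

Taking the geometric mean of the two inequalities in \eqref{eq:two} and using \eqref{eq:atom}, we see that the hinge functions
\[ \psi_{p,a}(z)=\omega_p\,\kappa(a)^{1/2}\,\Gamma_a(\xi(z)) \]
satisfy $|\psi_{p,a}|\le2^{n+1}\omega$. Each has width at most $2^{n+1}$.

\medskip\noindent\textbf{Step 3: sampling.}
Up to sign, only $n+1$ different products $\prod b_i$ occur. Apply Lemma \ref{lem:fourier} to each of them. For each resulting $\nu$ we have $\int|\nu|\kappa^{-1/2}\,da=O(1)$, uniformly in $p$, because $\nu$ decays rapidly and $|t|^{-1/2}$ is locally integrable. Hence $F=Z\,\mathbb E\psi$, where $Z=O(\log^2(M/\epsilon))$ and $\psi$ is a random function of the form $\pm\psi_{p,a}$.

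Consider the events $\psi(z)>t$, for $(z,t)\in\R^3$. They are semialgebraic in the coefficients of $\psi$. The graphs of any $k$ of our functions lie in $O(k)$ planes, so these events cut out $O(k^3)$ subsets of them. Apply the sampling result with $\eta=2^{-n-5}/(1+Z)$. This gives $O(\log^3(M/\epsilon))$ functions, with average $\bar\psi$ say. Integrating over $|t|\le2^{n+1}\omega(z)$ yields
\[ |Z\bar\psi-F|\le2^{n+2}Z\eta\,\omega\le\omega/8. \]
The function $f=8Z\bar\psi$ has the required properties.
\end{proof}

\subsection{Checking the positivity set}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $g$ and $r$ from Lemma \ref{lem:rays}, and $f$ from Lemma \ref{lem:cells}. Put $h=g+\Lambda f$. We will first choose $\Lambda=M^{O(1)}$, and then $\epsilon=M^{-O(1)}<r$. The function $h$ vanishes on $\partial P$. For $z\in\Omega\setminus\partial P$ we show that $\sigma(z)h(z)>0$, with three cases according to the distance $e$ from $z$ to $Y$.
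\begin{description}
\item[Case 1: $e\ge r$.] Here $\lambda_1\ge\min(d,r)\ge M^{-O(1)}d$. Also $\lambda_2\ge M^{-O(1)}$, because all nodes lie in $Y$. So $\omega\ge M^{-O(1)}d$, and we can choose $\Lambda$ such that $\Lambda\omega>d/r$ at all such points. Then $\sigma h\ge\Lambda\omega-d/r>0$.
\item[Case 2: $\epsilon\le e<r$.] Here $\sigma g>0$ and $\sigma f\ge0$.
\item[Case 3: $e<\epsilon$.] Here $\lambda_1\le M^{O(1)}\min(d,\epsilon)$. If $d\ge\epsilon^{1/2}$, this gives $\omega\le M^{O(1)}\epsilon^{1/2}d$. If $d<\epsilon^{1/2}$, then $z$ is close to both an edge and a ray, and so lies within $M^{O(1)}\epsilon^{1/2}$ of a node. This gives $\omega\le M^{O(1)}\epsilon^{1/4}d$. In both cases, $\sigma h\ge rd-\Lambda\omega>0$ once $\epsilon$ is small enough.
\end{description}
Thus $h$ has sign $\sigma$ throughout $\Omega$. It is Lipschitz and negative on $\partial\Omega$. Subtracting a large multiple of
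\[ (x-M_1)_++(-x-M_1)_++(y-M_1)_++(-y-M_1)_+ \]
therefore makes it negative outside $\Omega$, and does not change it inside. The result has positivity set $P$ and width $O(\log^3M)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} {\sc A.~Amrami and Y.~Goldberg}, {\em A simple geometric proof for the benefit of depth in ReLU networks}, arXiv:2101.07126, 2021.

\bibitem{Ba} {\sc A.~R. Barron}, {\em Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993), pp.~930--945.

\bibitem{Br} {\sc L.~Breiman}, {\em Hinging hyperplanes for regression, classification, and function approximation}, IEEE Trans. Inform. Theory, 39 (1993), pp.~999--1013.

\bibitem{BKP} {\sc G.~Brightwell, C.~Kenyon, and H.~Paugam-Moisy}, {\em Multilayer neural networks: one or two hidden layers?}, in Advances in Neural Information Processing Systems 9, 1996, pp.~148--154.

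\bibitem{DK} {\sc S.~Dereich and S.~Kassing}, {\em On minimal representations of shallow ReLU networks}, Neural Networks, 148 (2022), pp.~121--128.

\bibitem{He} {\sc S.~Helgason}, {\em The Radon Transform}, 2nd ed., Birkh\"auser, 1999.

\bibitem{Ma} {\sc J.~Matou\v sek}, {\em Tight upper bounds for the discrepancy of half-spaces}, Discrete Comput. Geom., 13 (1995), pp.~593--601.

\bibitem{MPS} {\sc J.~Matou\v sek, A.~P\v r\'{\i}v\v etiv\'y, and P.~\v Skovro\v n}, {\em How many points can be reconstructed from $k$ projections?}, SIAM J. Discrete Math., 22 (2008), pp.~1605--1623.

\bibitem{MWW} {\sc J.~Matou\v sek, E.~Welzl, and L.~Wernisch}, {\em Discrepancy and approximations for bounded VC-dimension}, Combinatorica, 13 (1993), pp.~455--466.

\bibitem{Pi} {\sc A.~Pinkus}, {\em Ridge Functions}, Cambridge University Press, 2015.

\bibitem{RS} {\sc C.~P. Rourke and B.~J. Sanderson}, {\em Introduction to Piecewise-Linear Topology}, Springer, 1972.

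\bibitem{Sa} {\sc I.~Safran}, {\em Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks}, arXiv:2608.23877, 2026.

\bibitem{STW} {\sc J.~Schicho, A.~K. Tewari, and A.~Warren}, {\em Positivity sets of hinge functions}, arXiv:2503.13512, 2025.

\bibitem{Te} {\sc M.~Telgarsky}, {\em Benefits of depth in neural networks}, in Conference on Learning Theory, 2016, pp.~1517--1539.

\bibitem{VC} {\sc V.~N. Vapnik and A.~Ya. Chervonenkis}, {\em On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl., 16 (1971), pp.~264--280.

\bibitem{Za} {\sc L.~Zanotti}, {\em Linear-size neural network representation of piecewise affine functions in $\R^2$}, arXiv:2503.13001, 2025.

\end{thebibliography}

\end{document}
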